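# The Best-Laid Sketches: Optimal Learning-Based Frequency Estimation for Every Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning-based frequency estimators use a trained model to decide how to spend their memory. Existing guarantees compare one design with another, mostly on Zipfian data. They do not say what the best use of a given model is.

We answer this question for every model that assigns each element its own frequency distribution, with frequencies drawn independently. We allow every error metric that grows as the estimate moves away from the truth, including absolute, relative and weighted error. We give a formula for the optimal trade-off between memory and error, tight up to polylogarithmic factors in memory, and an explicit linear sketch that attains it. If any streaming algorithm achieves error $E$ with $S$ bits, our sketch achieves $(1+\epsilon)E$, plus an inverse-polynomial term, with $\tilde O(S/\epsilon^5)$ bits. The competing algorithm may be nonlinear, tailored to the model and the metric, and restricted to insertion-only streams.

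## 1 Introduction

A frequency estimator reads a stream in little memory and then reports roughly how often each element appeared. The standard tools are Count-Sketch [7], Count-Min [8], and counter algorithms such as Misra–Gries [9]. Hsu *et al.* [2] added a learned oracle that picks out the frequent elements (the **elephants**) for exact counting, and left the remaining elements (the **mice**) to a sketch.

Servan-Schreiber, Wagner, Indyk and Kraska [1] showed that, on Zipfian data, it is better to drop that sketch and answer every mouse with one median. Their experiments also show that the better design depends on the setting. With a noisy oracle, their Cutoff-Median Sketch wins on absolute and relative error but can lose on weighted error. They close by suggesting that known algorithms are far from optimal.

This raises a question that comparisons between designs cannot settle. *Given a model, with whatever uncertainty it has, and given an error metric, what is the best algorithm?*

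Counting bits does not answer it, because a stream can be easy to summarize offline and hard to summarize in one pass. Heavy-hitters do not answer it either. Under relative error the costly elements can be the lightest ones, and whether they can be found depends on the arithmetic of the other frequencies. Section 5 gives examples of both.

**Contributions.** We show that a streaming algorithm is essentially as powerful as seeing each frequency through additive noise. The shape of the noise is determined by the element's predicted distribution. Its size is determined by the share of memory the element receives. Optimizing the shares gives an explicit function $\mathcal E(B)$, and Theorem 4.2 proves two matching statements:

1. A linear sketch, the *Phase-Median Sketch*, essentially attains error $\mathcal E(B)$ with $\tilde O(B)$ bits. For each of the three metrics of [1], it answers with a weighted median.
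2. No $S$-bit algorithm has error below $(1-\epsilon)\,\mathcal E(\tilde O(S/\epsilon^3))$, even on insertion-only streams.

The second statement is the main technical result. It implies that, in this setting, evicting counters, sampling and holding, and all other nonlinear techniques save at most a polylogarithmic factor of memory.

**Limitations.** Optimality is proved for one pass, worst-case arrival order, and frequencies drawn independently from the predicted distributions. The overhead is a ninth power of a logarithm, so the theorem does not settle logarithmic gaps on Zipfian data. We report no experiments. Storage for the model is not charged, to us or to the competitor. Running time is polynomial in the universe size and the largest frequency, rather than in their logarithms.

## 2 Related Work

**Traditional streaming algorithms.** Worst-case lower bounds for heavy-hitters come from information complexity [10, 11], which we also use. The closest lower bound to ours is due to Braverman, Chestnut, Woodruff and Yang [12]. They relate the cost of detecting one frequency among a fixed list of others to the shortest integer combination expressing it. Our argument builds on that idea, but must handle arbitrary element-dependent probabilities, avoid deletions, and preserve the error up to a factor $1-\epsilon$. Andoni, Jayram and Pătraşcu [17] derive information bounds from Poincaré inequalities. Wang [13] and Pettie and Wang [14] use Fourier characters to estimate sums over frequencies.

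Li, Nguyen and Woodruff [15] convert turnstile algorithms into linear sketches. Their reduction needs deletions, and such equivalences can fail on restricted streams [16].

| Work | Frequencies | Error metric | Compared against |
|---|---|---|---|
| Cutoff sketches [2, 3] | Zipfian | weighted | Count-Min, Count-Sketch |
| Cutoff-Median [1] | Zipfian | absolute, relative, weighted | cutoff sketches |
| Later improvements [4, 5, 6] | Zipfian | weighted | earlier algorithms |
| Theorem 4.2 | any independent | any monotone | all streaming algorithms |

Table 1: Scope of the main expected-error analyses of learning-based frequency estimation.

**Learning-based algorithms.** Aamand *et al.* [4, 5] and Schmierer and Bercea [6] give the best published bounds we know of for Zipfian weighted error. Other work optimizes the decoder of a fixed sketch [18, 19], learns the hash function [20], or subtracts a common bias [26]. To our knowledge, no earlier work determines the optimum over all algorithms for general models and metrics.

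**Other ideas we use.** Our two exponential distributions are modeled on mechanisms from differential privacy [21, 22]. Lemma A.1 adapts the standard link between spectral gap and diameter [23]. Lemma A.2 is inspired by the Fine–Wilf periodicity argument [24], and Lemma 4.4 by sensitivity sampling [25].

## 3 Preliminaries

### 3.1 Notation

Elements are $i\in[U]$, with frequencies $f_i\in\{0,\dots,M\}$. Fix $\epsilon,\delta\in(0,1/2]$ and set
$$P:=\lceil(20UM/\delta)^2\rceil,\qquad L:=2\ln P .$$
A *phase* is a member of the group $\Theta:=\{0,\frac1P,\dots,\frac{P-1}P\}\subset\mathbb R/\mathbb Z$. We write $\|x\|$ for the distance from a real number $x$ to the nearest integer, and $x_+:=\max(x,0)$. Constants hidden in $O(\cdot)$ are absolute, and $\tilde O$ also hides powers of $L$.

### 3.2 Models and Estimation Error

A **model** gives each element an arbitrary distribution $\mu_i$ on $\{0,\dots,M\}$. The frequencies $f_i\sim\mu_i$ are independent. For a noisy oracle, $\mu_i$ is the distribution of the frequency given the oracle's output on $i$.

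A **monotone loss** is a function $\ell_i:\{0,\dots,M\}^2\to[0,1]$ such that $\ell_i(a,a)=0$ and $\ell_i(a,y)$ does not decrease as $y$ moves away from $a$ in either direction. After scaling by $M^{-2}$, this covers the absolute loss $|y-a|$, the relative loss $|y-a|/a$ and the weighted loss $a|y-a|$. Absent elements can be left unscored by setting $\ell_i(0,\cdot)=0$.

An **$S$-bit algorithm** has at most $2^S$ memory states and arbitrary randomized rules for updates and queries. The rules may depend on the model, on the losses, and on a free read-only random string. Its error is
$$\mathrm{Err}:=\mathbb E_f\ \max_{\text{arrival order}}\ \mathbb E_{\text{coins}}\sum_{i}\ell_i(f_i,\tilde f_i),$$
where the maximum is over insertion-only streams with frequency vector $f$. Let $\mathrm{OPT}(S)$ be the infimum of $\mathrm{Err}$ over all $S$-bit algorithms.

### 3.3 Statistical Distances

We write $\mathrm{TV}$ for total variation distance and $h^2(p,q):=1-\sum_x\sqrt{p(x)q(x)}$ for squared Hellinger distance. They satisfy $\mathrm{TV}\le\sqrt2\,h$.

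**Fact 3.1** ([10]). *Let $\beta_1,\dots,\beta_n$ be independent fair bits, and let $A$ be a random variable with at most $2^S$ values. Then*
$$\sum_j h^2\big(\mathrm{law}(A\mid\beta_j=0),\ \mathrm{law}(A\mid\beta_j=1)\big)\le S .$$

Indeed, the $j$th term is at most the mutual information $I(A;\beta_j)$, and these sum to at most the entropy of $A$.

## 4 Learning-Based Phase-Median Sketch

Section 4.1 defines the optimal trade-off. Sections 4.2 and 4.3 give the algorithm, and Section 4.4 proves that it is optimal.

### 4.1 Overview

Suppose each occurrence of $i$ adds a phase $\theta$ to a counter modulo 1. The disturbance this causes to other elements in the counter is measured by
$$\psi_i(\theta):=\mathbb E\,\|\theta(v-v')\|^2,\qquad v,v'\sim\mu_i\text{ independent}.$$
A change of $x$ in $f_i$ moves the counter by $\|\theta x\|$. The **visibility** of $x\in\mathbb Z_P$ is the best ratio of signal to disturbance:
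$$\rho_i(x):=\max_{\theta\in\Theta}\frac{2\|\theta x\|}{\sqrt{\psi_i(\theta)}}\in[0,\infty],\qquad\text{with }0/0:=0. \tag{1}$$

Both $\sqrt{\psi_i}$ and $\rho_i$ are symmetric and subadditive. Note also that
$$\|\theta x\|>0\ \text{ and }\ n=\lfloor 1/(2\|\theta x\|)\rfloor\quad\Longrightarrow\quad\|n\theta x\|\ge1/4. \tag{2}$$
Since $\psi_i\le1/4$, it follows that $\rho_i(x)\ge1$ for all $x\ne0$.

A **share** is a number $\tau\in\{\frac1U,\frac2U,\dots,1\}$. Let $\xi_{i,\tau}$ be noise on $\mathbb Z_P$ with probabilities proportional to
$$\kappa_{i,\tau}(x):=e^{-L\sqrt\tau\,\rho_i(x)}\cdot\mathbf 1\big[\sqrt\tau\,\rho_i(x)<1\big].$$
Let $\Phi_i(\tau)$ be the least expected loss for estimating $f_i$ from $f_i+\xi_{i,\tau}$. It is attained by the rule
$$D_{i,\tau}(z):=\arg\min_y\sum_a\mu_i(a)\,\kappa_{i,\tau}(z-a)\,\ell_i(a,y).$$
For absolute, relative and weighted loss, this is a weighted median. For $B\ge1$ define
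$$\mathcal E(B):=\min\Big\{\sum_i\Phi_i(\tau_i)\ :\ \sum_i\tau_i\le B\Big\}. \tag{3}$$

A full share has no noise, so $\Phi_i(1)=0$, as for an entry of a cutoff table. When the noise swamps $\mu_i$, the rule for absolute loss returns a median of $\mu_i$. The Cutoff-Median Sketch corresponds to using only these two extremes.

Shifts of low visibility barely change the noise. If $L\sqrt\tau\,\rho_i(a-b)\le\epsilon$, then every $F:\mathbb Z_P\to[0,1]$ satisfies
$$\mathbb E F(b+\xi_{i,\tau})\le e^\epsilon\big(\mathbb E F(a+\xi_{i,\tau})+1/P\big). \tag{4}$$
To see this, note that subadditivity gives $\kappa(z-b)\le e^\epsilon(\kappa(z-a)+e^{-L})$. Sum over $z$, using $\sum_x\kappa(x)\ge1$ and $Pe^{-L}=1/P$.

### 4.2 Streaming Estimate up to an Invisible Shift

By (4), it suffices to recover $f_i$ up to a difference of visibility at most $1/\sigma_i$, where $\sigma_i:=L\sqrt{\tau_i}/\epsilon$. We do this with a Count-Sketch in which each element adds a random phase. Let $m_i(\theta)$ be a value $m\in\{0,\dots,M\}$ minimizing $\mathbb E_{v\sim\mu_i}\|\theta(v-m)\|^2$. The minimum is at most $\psi_i(\theta)$.

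> **Algorithm 1: Coarse Estimation**
>
> **Parameters:** Shares with $\sum_i\tau_i\le B$. Put $\Lambda_0:=2L^4B/\epsilon^2$. Use $R=O(L)$ independent rows of $w:=\lceil2^{16}\Lambda_0\rceil$ counters in $\Theta$.
>
> **Setup of row $r$:** Independently draw a 2-universal hash $H_r:[U]\to[w]$, pairwise independent uniform signs $s_r(i)$, and one uniform seed in $[P^3]$. From the seed, each $i$ obtains a phase $\theta_{r,i}$ by inverse-transform sampling from the law proportional to $\exp(-\sqrt{\psi_i(\theta)}/\sigma_i)$.
>
> **Update:** Maintain, modulo 1,
> $$C[r,k]=\sum_{j:\,H_r(j)=k}s_r(j)\,\theta_{r,j}\,\big(f_j-m_j(\theta_{r,j})\big).$$
> An arrival of $j$ adds $s_r(j)\theta_{r,j}$ to one counter in each row.
>
> **Query $i$:** Row $r$ *rejects* a candidate $b$ if
> $$\big\|s_r(i)\,C[r,H_r(i)]-\theta_{r,i}\,(b-m_i(\theta_{r,i}))\big\|\ge1/16 .$$
> Return a candidate $b\in\{0,\dots,M\}$ with the fewest rejections.

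The counters are linear in $f$ up to a fixed offset, so deletions are supported.

**Lemma 4.1** (coarse estimation). *Algorithm 1 uses $O(\epsilon^{-2}L^6B)$ bits. For each $i$, with probability at least $1-2/P$ over $f$ and the coins, its answer $b$ satisfies $\rho_i(b-f_i)\le1/\sigma_i$.*

The proof is in Appendix A.1.

### 4.3 Our Algorithm: The Phase-Median Sketch

> **Algorithm 2: Phase-Median Sketch**
>
> **Before the stream:** Compute shares attaining (3), and treat them as part of the model.
>
> **During the stream:** Run Algorithm 1.
>
> **Query $i$:** Obtain $b$ from Algorithm 1, draw fresh noise $\xi_{i,\tau_i}$, and return $D_{i,\tau_i}(b+\xi_{i,\tau_i})$.

Each $\Phi_i(\tau)$ is an explicit finite sum, and (3) is solved by dynamic programming. The construction therefore takes $\mathrm{poly}(U,M,B,1/\epsilon,1/\delta)$ arithmetic operations.

### 4.4 Analysis for an Arbitrary Model

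**Theorem 4.2.** *There is an absolute constant $C$ such that the following hold for every model, all monotone losses, and all $B,S\ge1$.*

1. *Algorithm 2 uses $O(\epsilon^{-2}L^6B)$ bits and has error at most $e^\epsilon\mathcal E(B)+\delta$.*
2. $\mathrm{OPT}(S)\ge(1-\epsilon)\,\mathcal E(C\epsilon^{-3}L^3S)$.
3. *The Phase-Median Sketch achieves error at most $(1+\epsilon)\,\mathrm{OPT}(S)+\delta$ with $O(\epsilon^{-5}L^9S)$ bits.*

Part 3 follows from Parts 1 and 2 applied with $\epsilon/4$.

**Proof of Part 1.** The output does not depend on the arrival order. By Lemma 4.1 and (4), element $i$ has expected loss at most $e^\epsilon\Phi_i(\tau_i)+4/P$. Sum over $i$ and use $4U/P\le\delta$. □

Part 2 rests on the next lemma. It says that a number of occurrences with low visibility can be inserted without the algorithm noticing.

**Lemma 4.3** (hiding). *Fix shares $\tau_i$ and $\eta\in(0,1)$. For each $i$, let $(c_i,d_i)$ be a random pair of nonnegative integers with $c_i+d_i\sim\mu_i$ and, always, $\rho_i(d_i)\le2/\sqrt{\tau_i}$. Let $p_i$ be any distribution on the possible values of $d_i$.*

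*There is a random insertion-only stream with independent frequencies $f_i\sim\mu_i$ and the following properties. Each element is "genuine" with probability $1-\eta$, in which case it draws $(c_i,d_i)$ and has frequency $c_i+d_i$. For every $S$-bit algorithm there are distributions $Q_{i,c}$ and numbers $t_i(d)$ such that:*

- *given that $i$ is genuine with pair $(c,d)$, the law of $\tilde f_i$ is within total variation $t_i(d)$ of $Q_{i,c}$;*
- *the means $\bar t_i:=\mathbb E_{d\sim p_i}t_i(d)$ satisfy $\sum_i\tau_i\bar t_i^{\,2}=O(L^3S/\eta)$.*

It is proved in Appendices A.2–A.4. A small total variation distance does not by itself preserve expected loss up to a factor, since rare events can carry most of the loss. Monotonicity lets us cap the losses first.

**Lemma 4.4** (capping). *For each $a$ in a subset of $\{0,\dots,M\}$, let $w_a\ge0$ be a function on $\{0,\dots,M\}$ that vanishes at $a$ and does not decrease away from $a$. Put $\phi:=\min_y\sum_aw_a(y)$. There are caps $u_a\ge0$ with $\sum_au_a\le2\phi$ and $\sum_a\min(w_a(y),u_a)\ge\phi$ for all $y$.*

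*Proof.* Let $w_a^+(y):=w_a(y)\mathbf 1[y>a]$. The vector $w^+(y)$ is zero at $y=0$ and is coordinatewise nondecreasing in $y$. Interpolate it linearly. Let $u^+$ be its value when its coordinate sum first reaches $\phi$, or its value at $M$ if that never happens.

For each $y$, either $w^+(y)\le u^+$, or $w^+(y)\ge u^+$ and $\sum_au^+_a=\phi$. In both cases
$$\sum_a\min(w_a^+(y),u_a^+)\ge\min\Big(\sum_aw^+_a(y),\ \phi\Big).$$
Define $w^-$ and $u^-$ symmetrically for $y<a$. Put $u:=u^++u^-$ and add the two inequalities. The right sides total at least $\phi$. □

**Proof of Part 2.** Put $\eta:=\epsilon/3$ and fix an $S$-bit algorithm.

*Step 1: a bound for given shares.* We claim there is $G=O(L^3S/\eta^2)$ such that, for any shares, some random stream with the right frequency distribution gives expected losses $e_i$ satisfying
$$e_i\ge\Phi_i(\tau_i)\,(1-2\eta-s_i/\tau_i),\qquad\text{where } s_i\ge0\text{ and }\sum_is_i\le G. \tag{5}$$

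Fix $i$ and let $Z:=f_i+\xi_{i,\tau_i}$. Below, $(z,a)$ ranges over pairs with $\Pr[Z=z,f_i=a]>0$. Let $c(z)$ be the least $a$ paired with $z$, and take $(c_i,d_i):=(c(Z),\,f_i-c(Z))$. Both $Z-f_i$ and $Z-c(Z)$ lie in the support of the noise, so $\rho_i(d_i)\le2/\sqrt{\tau_i}$.

For each $z$, apply Lemma 4.4 to $w_{z,a}(y):=\Pr[Z=z,f_i=a]\,\ell_i(a,y)$. The minima $\phi_z$ sum to $\Phi_i(\tau_i)$, so the caps $u_{z,a}$ sum to at most $2\Phi_i(\tau_i)$. Let $p_i(d)$ be proportional to the total cap of the pairs with $a-c(z)=d$. If all caps vanish, choose $p_i$ arbitrarily.

On the stream of Lemma 4.3, the expected loss of $i$, given that it is genuine, is at least
$$\sum_{z,a}\Big(\mathbb E_{y\sim Q_{i,c(z)}}\min(w_{z,a}(y),u_{z,a})-u_{z,a}\,t_i(a-c(z))\Big)\ \ge\ \Phi_i(\tau_i)(1-2\bar t_i).$$
Multiply by $1-\eta$ and use $2\bar t_i\le\eta+\bar t_i^{\,2}/\eta$. This gives (5) with $s_i:=\tau_i\bar t_i^{\,2}/\eta$.

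*Step 2: choosing the shares.* The numbers $s_i$ depend on the shares, so the shares must work against every choice of them. Take any $A>\mathrm{Err}$ and put $\lambda:=\eta A/G$.

Let $\tau_i'$ be the largest share with $\Phi_i(\tau'_i)>\lambda\tau'_i$, or $0$ if there is none. Since $\Phi_i(1)=0$, the number $\tau_i:=\tau_i'+1/U$ is a share. It satisfies $\Phi_i(\tau_i)\le\lambda\tau_i$.

First apply (5) to the shares $\max(\tau'_i,1/U)$. Because $e_i\ge0$, every element satisfies $e_i\ge\lambda((1-2\eta)\tau_i'-s_i)$. Summing gives
$$A\ge\lambda\Big((1-2\eta)\sum_i\tau'_i-G\Big),\qquad\text{hence}\qquad\sum_i\tau_i\le 2G/\eta+1 .$$

Now apply (5) to the shares $\tau_i$. This gives $A\ge(1-2\eta)\sum_i\Phi_i(\tau_i)-\lambda G$. Since $\lambda G=\eta A$,
$$A\ge\frac{1-2\eta}{1+\eta}\,\mathcal E(2G/\eta+1)\ge(1-\epsilon)\,\mathcal E(C\epsilon^{-3}L^3S).$$
Let $A$ decrease to $\mathrm{Err}$. □

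## 5 Evaluation on Concrete Models

Losses in this section are quoted before scaling.

**Unimodal predictions.** For these, visibility has a closed form, proved in Appendix A.5.

**Proposition 5.1.** *If $\mu_i$ is unimodal with mode $m$, then for $1\le d\le M$, up to absolute constant factors,*
$$\rho_i(d)^{-2}\asymp\mathbb E_{v\sim\mu_i}\min\{1,(v-m)^2/d^2\}.$$

Up to logarithms, this is the share needed to resolve $f_i$ to within $d$. It depends on the spread of the prediction and not on its size. For the Zipfian tail $\mu_i(v)\propto v^{-2}$ it is about $1/d$. Equal shares $B/U$ then give the resolution $U/B$ familiar from [1, 3].

**Elephants the oracle misses.** Let $f_i=t\ge2$ with probability $1/U$, and let $f_i$ be a fair bit otherwise. Use absolute loss on the elements that appear. Offline, listing the exceptions gives zero error with $O(\log U)$ bits on average.

Here $\psi_i(\theta)=\Omega(\|\theta\|^2)$, so $\rho_i(t-1)=O(t)$. If $\tau\le c/(Lt)^2$ for a small constant $c$, then (4) puts $1+\xi$ and $t+\xi$ within total variation $1/2$. Hence $\Phi_i(\tau)\ge(t-1)/(2U)$. Part 2 now forces error $\Omega(t)$ unless $S=\tilde\Omega(U/t^2)$. The formula thus recovers the classical heavy-hitter lower bound, which counting bits misses.

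**Mice among elephants.** Let $f_i=1$ with probability $k/U$, where $1\le k\le U/2$, and let $f_i$ be uniform on $\{0,M\}$ otherwise. Take $M\ge U$ and relative loss on the elements that appear. Counting up to $U/2$ preselected elements exactly, with fixed guesses for the rest, has error $\Omega(U)$.

However, the phase nearest $\lfloor M/2\rfloor/M$ has $\psi_i(\theta)=O(k/U)$ and $\|\theta(M-1)\|\ge1/4$. A share $O(k/U)$ therefore makes the supports of $1+\xi$ and $M+\xi$ disjoint. Our sketch reaches inverse-polynomial error with $\tilde O(k)$ bits.

**Incorrect models.** One can run an ordinary Count-Sketch alongside and clip each answer to its confidence interval. When the interval contains $f_i$, clipping never increases a monotone loss. The usual worst-case guarantee is then retained even if the model is wrong.

Correlated frequencies, random arrival order and the true size of the overhead remain open.

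## A Deferred Proofs

### A.1 Coarse Estimation: Proof of Lemma 4.1

There are $Rw$ counters of $O(L)$ bits each, and they dominate the space. Sampling from a seed in $[P^3]$ changes the probability of any set of phases by at most $P^{-2}$. We use only the marginal law of each phase within a row, so sharing the seed is harmless.

**The disturbance is small.** The exponential law has normalizing constant at least 1. It therefore gives the event $\sqrt{\psi_j(\theta)}>\sigma_jL$ probability at most $Pe^{-L}=1/P$. Since $\psi_j\le1/4$, we get $\mathbb E\psi_j(\theta_{r,j})\le\sigma_j^2L^2+1/P$. Define
$$\Lambda(f):=\sum_j\mathbb E_{\theta_{r,j}}\big\|\theta_{r,j}(f_j-m_j(\theta_{r,j}))\big\|^2 .$$
This is a sum of independent $[0,1]$ variables with total mean at most $\Lambda_0$. By a Chernoff bound, $\Lambda(f)\le8\Lambda_0$ except with probability $2^{-8\Lambda_0}\le1/P$. Fix such an $f$.

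Lift the contributions of the other elements in $i$'s counter to $[-\frac12,\frac12]$. Their signed sum has second moment at most $\Lambda(f)/w$. So each row rejects $f_i$ with probability at most $256\Lambda(f)/w\le1/32$.

**Visible differences are separated.** Suppose $\rho_i(d)>1/\sigma_i$. By (1), (2) and subadditivity, there is a phase $\theta^*$ with $\|\theta^*d\|\ge1/4$ and $\sqrt{\psi_i(\theta^*)}\le\sigma_i$.

Translation by $\theta^*$ maps $\{\theta:\|\theta d\|<1/8\}$ into its complement, and changes exponential weights by a factor at most $e$. Hence
$$\Pr\big[\|\theta_{r,i}d\|\ge1/8\big]\ge\frac1{1+e}-P^{-2}\ge\frac14 .$$
When this event occurs, we say that row $r$ *separates* $d$. Such a row rejects at least one of any two candidates that differ by $d$.

**Conclusion.** For a suitable $R=O(L)$, Chernoff and union bounds give both of the following, except with probability $1/P$:

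- at most $R/16$ rows reject $f_i$;
- every $d\in[M]$ with $\rho_i(d)>1/\sigma_i$ is separated by more than $R/8$ rows.

The answer $b$ then also has at most $R/16$ rejections. So at most $R/8$ rows separate $|b-f_i|$, and $\rho_i(b-f_i)\le1/\sigma_i$. □

### A.2 Hiding, Part I: Short Representations

Fix an element and drop its subscript. For $V\ge1$ let $\nu(V):=\Pr[|v-v'|=V]$, where $v,v'\sim\mu$ are independent. Call $V$ a **gap** if $\nu(V)>0$. Then $\psi(\theta)=\sum_V\nu(V)\|\theta V\|^2$.

A **representation** of $d$ writes $d$ as a signed sum of gaps, with repetitions allowed. Put $\gamma:=8L/\sqrt\tau$. Since $\tau\ge1/U$ and $\ln P\le\sqrt P$, we have $(\gamma+1)M<P$.

**Lemma A.1.** *If $0\le d\le M$ and $\rho(d)\le2/\sqrt\tau$, then $d$ has a random representation with at most $\gamma$ terms such that the expected numbers $\lambda_V$ of terms $\pm V$ satisfy $\sum_V\lambda_V^2/\nu(V)\le\gamma^2$.*

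*Proof.* Take any $x_V\ge0$ with $\sum_V\nu(V)x_V^2\le1$. Give the gap $V$ length $l_V:=1+x_V$, so that $\sum_V\nu(V)l_V^2\le4$. Let $|n|_l\in[0,\infty]$ be the least total length of a representation of the integer $n$. We claim $|d|_l\le\gamma$.

Suppose not. Put $\beta:=L/\gamma=\sqrt\tau/8$ and
$$u(n):=\exp\big(\beta\,(\gamma/2-|n|_l)_+\big)-1 .$$
The support $\mathcal B$ of $u$ lies in $(-\gamma M/2,\gamma M/2)$. Since $u(0)=P-1$, we have $|\mathcal B|\le\|u\|_2^2$. The supports of $u$ and $u(\cdot+d)$ are disjoint, so
$$\|u-u(\cdot+d)\|_2^2=2\|u\|_2^2 .$$
For a gap $V$, the exponents at $n$ and $n+V$ differ by at most $\beta l_V$. Using $|e^a-e^b|\le|a-b|e^{\max(a,b)}$,
$$\|u-u(\cdot+V)\|_2^2\le2\beta^2l_V^2\sum_{n\in\mathcal B}(1+u(n))^2\le8\beta^2l_V^2\|u\|_2^2 .$$

Next, $4\|t\|\le|1-e^{2\pi\mathrm it}|\le2\pi\|t\|$ for real $t$. So the hypothesis on $\rho(d)$ gives, for every phase,
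$$|1-e^{2\pi\mathrm i\theta d}|^2\le\frac{\pi^2}{4\tau}\sum_V\nu(V)\,|1-e^{2\pi\mathrm i\theta V}|^2 .$$
All supports above fit in an interval shorter than $P$, so Parseval's identity on $\mathbb Z_P$ applies. Multiply by $|\hat u(\theta)|^2$ and sum over $\theta$ to get
$$2\le\frac{\pi^2}{4\tau}\cdot32\beta^2=\frac{\pi^2}{8},$$
a contradiction.

Thus, for every such $x$, some representation has at most $\gamma$ terms and total $x$-weight at most $\gamma$. There are finitely many representations with at most $\gamma$ terms, and $x$ ranges over a compact convex set. By the minimax theorem, one mixture satisfies $\sum_V\lambda_Vx_V\le\gamma$ for all $x$. Maximizing over $x$ proves the lemma. □

Negative terms cannot be inserted into a stream. The next lemma arranges all cancellation to take place inside single gaps. Write $\Sigma X$ for the sum of a multiset $X$ of gaps.

**Lemma A.2.** *The terms of a representation of $d\ge0$, with their signs dropped, can be partitioned into single terms $V_1,\dots,V_K$ and multisets $X_1,\dots,X_K,X_*$ such that, for some integers $g_0=0$ and $g_1,\dots,g_K\ge0$,*
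$$g_{k-1}+\Sigma X_k+g_k=V_k\quad(1\le k\le K),\qquad d=\Sigma X_*+g_K .$$

*Proof.* We maintain an invariant after step $k$: the used terms have signed sum $(-1)^{k-1}g_k$, and every unused term of sign $(-1)^k$ has size greater than $g_k$. It holds for $k=0$.

If an unused term of sign $(-1)^k$ exists, call it $V_{k+1}$. Let $X_{k+1}$ be a maximal multiset of unused terms of the opposite sign with $\Sigma X_{k+1}\le V_{k+1}-g_k$. Set $g_{k+1}:=V_{k+1}-g_k-\Sigma X_{k+1}$. Maximality preserves the invariant.

Otherwise stop, set $K:=k$, and let $X_*$ be the unused terms. Then $d=(-1)^{K-1}(g_K+\Sigma X_*)$. Since $d\ge0$, this equals $g_K+\Sigma X_*$. □

Set $V_0:=0$, $X_0:=\emptyset$ and $g_{-1}:=0$, and read $\{0\}$ as the empty multiset. For each positive $k\in\{K,K-2,\dots\}$, the two triples $(V_{k-1},X_{k-1},g_{k-2})$ and $(V_k,X_k,g_k)$ form a **rung**. Name them $(V^\pm,X^\pm,g^\pm)$ so that $\Delta:=V^+-V^-\ge0$. The *size* of the rung is $V^+$.

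Both triples satisfy $\Sigma X+g=V-g_{k-1}$. Therefore
$$V^-+\Delta=V^+,\qquad\Sigma X^-+\Delta+g^-=\Sigma X^++g^+\le V^+. \tag{6}$$
Different rungs use disjoint terms.

Consider the **reference experiment**: draw $d\sim p$, draw its representation from Lemma A.1, and decompose it by Lemma A.2. From now on, $\lambda_V$ is the expected number of terms $\pm V$ in this experiment. Put $\alpha_V:=1+\lambda_V/\nu(V)$. By convexity and the triangle inequality,
$$\sum_V\lambda_V^2/\nu(V)\le\gamma^2,\qquad\lambda_V\le\nu(V)\alpha_V,\qquad\sum_V\nu(V)\alpha_V^2\le4\gamma^2. \tag{7}$$
A *random rung of size $V$* is a rung of that size, drawn with probability proportional to its expected number of occurrences in the experiment. The expected number of rungs of size $V$ is at most $\lambda_V$.

### A.3 Hiding, Part II: The Stream

Let $T=2^m$ be the least power of two that is at least $4P$, so $m=O(L)$. The stream has $T+3$ consecutive slots. An element's **schedule** says how many of its occurrences arrive in each slot. Within a slot, elements arrive in increasing order. Label the first $T$ slots by $m$-bit strings. A *block of level $k$* is a dyadic interval of $T/2^k$ of these slots.

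**Spreading a multiset.** Let $X=\{V_1,\dots,V_n\}$ with $n\le\gamma$, and write $\alpha(X):=\sum_j\alpha_{V_j}$. The numbers $\frac12\big(\alpha_{V_j}/\alpha(X)+1/n\big)$ sum to 1. Round each one down to a power of two, $2^{-k_j}$. Then
$$k_j\le m,\qquad2^{k_j}\le4\alpha(X)/\alpha_{V_j}. \tag{8}$$
By Kraft's inequality there are disjoint blocks of levels $k_1,\dots,k_n$. Put $V_j$ occurrences in the first slot of the $j$th block. Then XOR all slot labels with one uniform $m$-bit string. The blocks remain disjoint, and each term lands in a uniformly distributed slot.

The **opening** $(X,y,g)$ spreads $X$ over the first $T$ slots, puts $y$ occurrences in slot $T+1$, and puts $g$ in slot $T+2$.

**Roles.** Independently of the others, each element draws a **menu**, consisting of a role and two schedules. A separate fair **coin** selects which schedule is used.

With probability $1-\eta$ the element is genuine. It draws $(c,d)$ and a representation of $d$ from Lemma A.1. Its two schedules are identical, with opening $(X_*,0,g_K)$ and $c$ occurrences in the last slot.

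Otherwise it is a decoy of type 1, 2 or 3, each with probability $\eta/3$. It draws $v,v'\sim\mu$ independently and sets $V:=|v-v'|$.

- **Type 1.** Both schedules put $\min(v,v')$ in the last slot. One of them also puts $V$ in a uniformly chosen slot among the first $T$.
- **Type 2.** If $v>v'$ and rungs of size $V$ occur, draw a random one. The two schedules have openings $(\{V^+\},0,0)$ and $(\{V^-\},\Delta,0)$. Both are completed to total $v$ in the last slot. In all other cases, both schedules put $v$ in the last slot.
- **Type 3.** This is the same as type 2, with openings $(X^-,\Delta,g^-)$ and $(X^+,0,g^+)$.

By (6), the two openings of a type 2 or type 3 menu have the same total, which is at most $V\le v$. So the completion is possible, and the two schedules agree in the last slot.

In every role the frequency has law $\mu$. For type 1, this holds because a fair choice between $\min(v,v')$ and $\max(v,v')$ has law $\mu$. The construction does not depend on the algorithm.

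### A.4 Hiding, Part III: Proof of Lemma 4.3

We need a chain rule for Hellinger distance. Inequalities of this kind go back to Jayram [11], and we include a proof of the form we use.

**Lemma A.3.** *Let $\mathsf P,\mathsf Q$ be laws of a finite sequence, given by conditional laws $\mathsf P_j,\mathsf Q_j$ of the $j$th entry given the past. Let $J:=\mathbb E_{\mathsf Q}\sum_jh^2(\mathsf P_j,\mathsf Q_j)$. Then $\mathrm{TV}(\mathsf P,\mathsf Q)\le21\sqrt J$.*

*Proof.* Under $\mathsf Q$, let $\zeta_j:=\sqrt{\mathsf P_j/\mathsf Q_j}-1$, evaluated at the realized entry, and write $h_j^2:=h^2(\mathsf P_j,\mathsf Q_j)$. Given the past, $\zeta_j$ has mean $-h_j^2$ and second moment at most $2h_j^2$. Hence $\mathbb E\sum_j\zeta_j^2\le2J$. By orthogonality of martingale differences, $\mathbb E|\sum_j\zeta_j|\le\sqrt{2J}+J$.

We always have
$$\Big(1-\prod_j(1+\zeta_j)\Big)_+\le\Big|\sum_j\zeta_j\Big|+4\sum_j\zeta_j^2 .$$
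This is trivial if $\sum_j\zeta_j^2>1/4$. Otherwise it follows from $1-t\le-\ln t$ and from $\ln(1+\zeta)\ge\zeta-\zeta^2$ for $|\zeta|\le1/2$. Therefore
$$\mathrm{TV}=\mathbb E\Big(1-\prod_j(1+\zeta_j)^2\Big)_+\le2(\sqrt{2J}+9J).$$
This proves the claim for $J\le1$, and it is trivial for $J>1$. □

**The view of an element.** Fix an algorithm and an element $i$. Give $i$ an arbitrary fixed schedule, and let all other elements behave as in Appendix A.3. The schedule need not have a total in the support of $\mu_i$, since the update rules are defined on every input. Let $Y_t$ consist of:

- the memory after slot $t$, and the read-only random string;
- the menus of all other elements;
- the coins of the other type 2 decoys, if $t\le T$;
- the coins of the other type 3 decoys, if $t\le T+1$.

Then $(Y_t)$ is a Markov chain, and its $t$th transition depends on $i$'s schedule only through slot $t$. Indeed, a type 1 coin affects only one slot, where it is fresh randomness. A coin of type 2 or 3 is dropped only once its two schedules agree on all later slots.

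Write $[X,y,g]$ for the law of $Y_{T+2}$ when $i$ uses the opening $(X,y,g)$, averaged over the spreading.

**What type 1 decoys hide.** Fix a gap $V$, a slot $t\le T$ and a level $k$. Let $I$ be the level-$k$ block containing $t$. Compare two transitions of the chain across $I$: one where $i$ has $V$ occurrences in slot $t$ and no others, and one where it has none. Let $J_{i,k}(V,t)$ be their squared Hellinger distance, averaged over the view at the start of $I$ under the empty schedule. Let $J_{i,k}(V)$ be the average over $t$.

In the actual stream, fix a block $I$ of level $k$. Condition on the random string, all menus, all coins of types 2 and 3, and the memory before $I$. The coins of the type 1 decoys whose slots lie in $I$ are still independent and fair. None of these decoys has appeared before $I$. Apply Fact 3.1 to the memory after $I$, and average:
$$\sum_i\frac\eta3\sum_V\nu_i(V)\,\frac1T\sum_{t\in I}J_{i,k}(V,t)\le S .$$
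Put $b_{i,1}(V):=\sum_{k=0}^m2^{-k}J_{i,k}(V)$. Averaging over the $2^k$ blocks of each level and summing over levels gives
$$\sum_i\sum_V\nu_i(V)\,b_{i,1}(V)\le3(m+1)S/\eta. \tag{9}$$

Now fix a spreading of $X$, and observe the chain at the endpoints of its blocks and at times $T$ and $T+2$. Its transitions differ from those for the empty multiset only across those blocks. Apply Lemma A.3 with $\mathsf Q$ the law for the empty multiset. Average over the spreading with Jensen's inequality, and use (8). For all $y,g$ this gives
$$\mathrm{TV}\big([X,y,g],[\emptyset,y,g]\big)\le21\Big(\sum_jJ_{i,k_j}(V_j)\Big)^{1/2}\le42\Big(\alpha(X)\sum_{V\in X}\frac{b_{i,1}(V)}{\alpha_V}\Big)^{1/2}. \tag{10}$$

**What types 2 and 3 hide.** Form a type 2 menu for $i$ from a random rung of size $V$. Let $b_{i,2}(V)$ be the expected squared Hellinger distance between the laws of $Y_{T+1}$ under its two schedules. Define $b_{i,3}(V)$ likewise, using type 3 and $Y_{T+2}$. Set both to zero if no rung of size $V$ occurs.

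Condition on the random string, all menus and the type 3 coins. Apply Fact 3.1 to the type 2 coins and the memory after slot $T+1$. Separately, condition on the string and menus alone, and apply it to the type 3 coins and the memory after slot $T+2$.

In each case the non-memory part of the view has the same law under both schedules. So the conditional squared Hellinger distances average to the squared Hellinger distance between the views. Since $\Pr[v-v'=V]=\nu_i(V)/2$, we obtain
$$\sum_i\sum_V\nu_i(V)\,b_{i,r}(V)\le6S/\eta\qquad(r=2,3). \tag{11}$$

**Crossing the rungs.** Each rung connects $[\emptyset,0,g^-]$ to $[\emptyset,0,g^+]$ in six moves:
$$\begin{aligned}[\emptyset,0,g^-]&\xrightarrow{1}[\{V^+\},0,g^-]\xrightarrow{2}[\{V^-\},\Delta,g^-]\xrightarrow{1}[\emptyset,\Delta,g^-]\\&\xrightarrow{1}[X^-,\Delta,g^-]\xrightarrow{3}[X^+,0,g^+]\xrightarrow{1}[\emptyset,0,g^+].\end{aligned}$$
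The cost of a move is the total variation distance between its ends.

- Moves marked 1 are bounded by (10).
- The move marked 2 costs at most the mean distance between the laws of $Y_{T+1}$ in the rung's type 2 menu, because the same transition follows on both sides.
- The move marked 3 costs at most the mean distance between the laws of $Y_{T+2}$ in its type 3 menu.

A genuine element has law $[X_*,0,g_K]$. One move of kind 1 takes it to $[\emptyset,0,g_K]$. The rungs then lead through $g_{K-2},g_{K-4},\dots$ to $[\emptyset,0,0]$. Each term of the representation takes part in exactly one move of kind 1.

Let $t_i(d)$ be the total cost of these moves, averaged over the representation of $d$. The estimate $\tilde f_i$ is a randomized function of $Y_{T+2}$ and of the number $c$ of occurrences of $i$ in the last slot. Let $Q_{i,c}$ be its law when $Y_{T+2}\sim[\emptyset,0,0]$. The first claim of Lemma 4.3 follows from the triangle inequality.

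**Total cost.** The mean $\bar t_i$ is the expected total cost in the reference experiment. By (10), Cauchy–Schwarz and (7), moves of kind 1 contribute at most
$$42\Big(\sum_V\lambda_V\alpha_V\Big)^{1/2}\Big(\sum_V\frac{\lambda_V\,b_{i,1}(V)}{\alpha_V}\Big)^{1/2}\le84\gamma\Big(\sum_V\nu_i(V)\,b_{i,1}(V)\Big)^{1/2}.$$
By the definition of a random rung and Jensen's inequality, moves of kind $r\in\{2,3\}$ contribute at most
$$\sum_V\lambda_V\sqrt{2\,b_{i,r}(V)}\le\sqrt2\,\gamma\Big(\sum_V\nu_i(V)\,b_{i,r}(V)\Big)^{1/2}.$$
For element $i$ we have $\tau_i\gamma^2=64L^2$. Together with (9) and (11), this gives
$$\sum_i\tau_i\bar t_i^{\,2}\le O(L^2)\sum_i\sum_V\nu_i(V)\sum_{r=1}^3b_{i,r}(V)=O(L^3S/\eta).\qquad\square$$

### A.5 Unimodal Predictions: Proof of Proposition 5.1

Let $F(t):=\mathbb E\min\{1,t^2(v-m)^2\}$. The triangle inequality gives $\psi(\theta)\le4F(\|\theta\|)$.

Conversely, $\psi(\theta)\ge\mathrm{Var}(e^{2\pi\mathrm i\theta v})/(2\pi^2)$. A unimodal law is a mixture of uniform laws on intervals containing $m$. For an interval of $n$ points and $\theta\neq0$, the variance is
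$$1-\Big(\frac{\sin\pi n\theta}{n\sin\pi\theta}\Big)^2=\Omega\big(\min\{1,(n-1)^2\|\theta\|^2\}\big).$$
Variance is concave in the law, and $|v-m|\le n-1$ on the interval. Hence $\psi(\theta)\asymp F(\|\theta\|)$.

Now $F(t)\ge\min\{1,d^2t^2\}F(1/d)$ and $\|\theta d\|^2\le\min\{1,d^2\|\theta\|^2\}$. So $\rho(d)^2=O(1/F(1/d))$. Any phase in $[\frac1{4d},\frac1{2d}]$ gives the matching lower bound. □
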